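# Making Feature Maps from a Sample That Is Never Stored

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laird and Gamble showed how to divide an ordered set into nearly equiprobable intervals, using random examples and very little memory. We give a short proof of their theorem that needs no analysis of a noisy search. After one change to their algorithm, its binary searches behave exactly as if they consulted a single stored sample, although no such sample exists. The statistical oracle disappears, and so do the union bounds over search steps and over processors. The proof also attains the running time stated in the theorem, which the original argument reaches only with $\log(h\log N/\delta)$ in place of $\log(1/\delta)$.

**Keywords.** Feature map, PAC-learning, quantile, deferred decisions.

## 1. Introduction

### 1.1. Laird and Gamble's algorithm

Let $\mathbf p$ be an unknown probability distribution on $X=\{1,\dots,N\}$, with cumulative distribution function $\mathbf P$. To cut $X$ into $h$ intervals of nearly equal probability, one must locate the places where $\mathbf P$ crosses the levels $i/h$. Laird and Gamble (1991) studied this problem in order to obtain a version of the feature maps of Kohonen (1982) with provable guarantees.

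They observe that the problem is easy when memory is plentiful: store one large sample and use its quantiles. To save memory, their CDF-Inversion (CDFI) algorithm gives up the stored sample and runs one binary search for each level. Each comparison is made by an "oracle," a statistical test on fresh data. The test may err, and it may answer either way when the comparison is close. Their proof constructs this oracle, shows what the search can still guarantee, and adds up the error probabilities of all the calls.

The last step has a cost. Each call is allowed error probability $\delta/(h\lceil\log N\rceil)$, so with their fixed-size oracle a search reads

$$\Theta\big(\epsilon^{-2}\log N\,\log(h\log N/\delta)\big)$$

points. The corresponding term in their main result, Theorem 3, is only $\epsilon^{-2}\log N\log\delta^{-1}$.

Later work on noisy binary search removes such losses by making the search recover from its mistakes. For a single level, Karp and Kleinberg (2007) eliminate the $\log\log N$ by backtracking or by multiplicative weights; running $h$ copies still costs $\log(h/\delta)$. Gretta and Price (2024) make the dependence on $\log\delta^{-1}$ additive, with a Bayesian search that keeps posterior weights and a list of visited intervals. Ding (2026) finds approximate medians by a backtracking walk that keeps a counter at each visited node. We shall instead arrange that the search has no mistakes to recover from.

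### 1.2. The feature map problem

The input consists of integers $1<h<N$, parameters $0<\epsilon<1/h$ and $0<\delta<1$, and a stream of independent points drawn from $\mathbf p$. The output is a sequence $0=\hat m(0),\hat m(1),\dots,\hat m(h)=N$. With probability at least $1-\delta$, it must be increasing, and the regions $R_i=(\hat m(i-1),\hat m(i)]$ must satisfy

$$|\mathbf p(R_i)-1/h|\le\epsilon\qquad(1\le i\le h).\tag{1}$$

One heavy point can make this impossible, so we adopt Laird and Gamble's hypothesis.

**Mappability Condition:** *Every $x\in X$ has $\mathbf p(x)<\epsilon/2$.*

We also use their cost model. The processors of a concurrent-read, exclusive-write (CREW) machine share the stream. Reading a point, comparing it with a threshold, and counting it take unit time. Other register updates are charged by the bit, and space is measured in bits. In asymptotic bounds, logarithms are taken to be at least 1.

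### 1.3. Summary of the results

We prove Laird and Gamble's theorem with its original hypothesis and its stated accuracy, confidence, time and space. We keep their parallel binary searches and change how each comparison is obtained. The count above shows that the fixed-size oracle has to be changed if the stated time is to be met.¹

The idea is as follows. Suppose a search on a stored sample has reached an interval containing $c$ sample points. It has not yet looked inside the interval, so these are just $c$ independent points from $\mathbf p$ restricted to the interval. The next $c$ points of the stream that fall in the interval will therefore serve equally well. Only the number $c$ has to be remembered.

The ingredients are classical. The reasoning is an instance of the principle of deferred decisions (Motwani & Raghavan, 1995). Building a sample by successive binomial splits is familiar from random variate generation (Devroye, 1986) and from the dyadic scheme of Komlós, Major and Tusnády (1975). Selection in small space by repeated passes over stored data goes back to Munro and Paterson (1980). Small-space estimation from independent samples has been studied by Guha and McGregor (2007) and by Chien, Ligett and McGregor (2010). Our contribution is to draw the splits from the stream itself, and to observe that the theorem then follows from the accuracy of a single sample.

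## 2. The algorithm

Call a sample *representative* if, for every interval $I\subseteq X$, the fraction of its points lying in $I$ is within $\epsilon/4$ of $\mathbf p(I)$. Points are always counted with multiplicity. A sample of $n$ independent points satisfies

$$\Pr[\text{not representative}]\le 4e^{-n\epsilon^2/128}.\tag{2}$$

This is a weak form of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), and the Appendix proves it in a few lines. Put

$$\nu=\lceil 128\,\epsilon^{-2}\ln(12/\delta)\rceil,\qquad k=\lceil\log_2N\rceil .$$

Then a sample of $\nu$ or more points fails to be representative with probability at most $\delta/3$.

Processor $i$, for $1\le i<h$, runs the search in Figure 1. In each round, all processors read the same batch.

```
Algorithm 1 (Search for the level i/h)

1. L := 0.  U := N.  A := 0.  B := ν.
2. Repeat for 2k rounds:
   2.1 Set x := ⌊(L+U)/2⌋ and read a batch of 3ν new points.
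   2.2 If fewer than B−A of them lie in (L,U], go to the next round.
   2.3 Among the first B−A batch points that lie in (L,U],
       let ℓ be the number that lie in (L,x].
   2.4 If A+ℓ < iν/h, set (L,A) := (x, A+ℓ).
       Otherwise set (U,B) := (x, A+ℓ).
3. Output U.
```

*Figure 1.* The search. Steps 2.1–2.3 are carried out by counting as the batch goes by.

We call $(L,U,A,B)$ the *state* of a processor, and an execution of step 2.4 a *move*. Every move preserves

$$A<i\nu/h\le B.\tag{3}$$

A move halves $(L,U]$, up to rounding, unless this interval is already a single point. In that case $x=L$ and $\ell=0$, and nothing changes. Hence $k$ moves leave a single point. We let $\hat m(i)$ be the output of processor $i$, and set $\hat m(0)=0$ and $\hat m(h)=N$.

### 2.1. Estimating the quantiles from a stored sample

We first analyze a *stored version* of the algorithm. It begins by drawing one sample $S$ of $\nu$ points, independent of the stream and common to all processors. It then follows Figure 1, except that in step 2.3 it takes $\ell$ to be the number of points of $S$ in $(L,x]$.

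In this version $A$ and $B$ are always the numbers of points of $S$ in $(0,L]$ and $(0,U]$. Each processor thus performs an ordinary, exact binary search for a quantile of $S$. The batches decide only when it moves.

**Lemma 1.** *Under the Mappability Condition, with probability at least $1-\delta$ the outputs of the stored version satisfy*

$$-\epsilon/4\ \le\ \mathbf P(\hat m(i))-i/h\ \le\ 3\epsilon/4\qquad\text{for all }0\le i\le h.\tag{4}$$

*Proof.* The expected number of unrepresentative batches is at most $2k\delta/3$. By Markov's inequality, there are more than $k$ of them with probability at most $2\delta/3$. So with probability at least $1-\delta$, the sample $S$ and at least $k$ of the batches are representative. Assume that this happens.

The cases $i=0$ and $i=h$ are trivial, so consider processor $i$. Whenever its interval $I=(L,U]$ has $\mathbf p(I)\ge\epsilon/2$, we have

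$$B-A\ \le\ \nu\,(\mathbf p(I)+\epsilon/4)\ \le\ 3\nu\,(\mathbf p(I)-\epsilon/4),$$

so a representative batch causes a move. It follows that the final interval has probability less than $\epsilon/2$. Otherwise all the earlier intervals would also have probability at least $\epsilon/2$, and $k$ moves would have left a single point violating the Mappability Condition. For the final state, (3) now gives

$$\frac ih-\frac\epsilon4\ \le\ \frac B\nu-\frac\epsilon4\ \le\ \mathbf P(U)\ <\ \mathbf P(L)+\frac\epsilon2\ \le\ \frac A\nu+\frac{3\epsilon}4\ <\ \frac ih+\frac{3\epsilon}4.\qquad\square$$

### 2.2. Doing without the sample

**Lemma 2.** *The outputs $(\hat m(1),\dots,\hat m(h-1))$ have the same joint distribution in Algorithm 1 as in the stored version.*

*Proof.* The midpoints used in the moves made so far cut $X$ into intervals, which we call *cells*. In both versions, by induction, each processor's interval is a cell, and processors in the same cell have the same state and move together. We use one elementary fact:

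> If independent points from $\mathbf p$ are conditioned on the cell in which each lies, they remain independent, and each is distributed as $\mathbf p$ conditioned on its cell.

Fix a possible history of all the states up to the start of a round. This fixes the cells. In both versions the new batch is independent of the history. Condition on the history and on the cell of each point of the new batch. This determines the cells in which a move is made.

In Algorithm 1, apply the fact to the batch. The counts $\ell$ in these cells are independent, and the count in $(L,U]$ is binomial with $B-A$ trials and success probability $\mathbf p((L,x])/\mathbf p((L,U])$.

In the stored version, every count taken from $S$ so far was the count of a union of cells. Whether the given history occurs therefore depends on $S$ only through the cell of each of its points. Condition on these cells as well, and apply the fact to $S$. Since $S$ has $B-A$ points in $(L,U]$, the counts $\ell$ are again independent, with the same binomial distributions.

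Thus, given any history, the next states have the same joint distribution in both versions. The lemma follows by induction on the rounds. □

### 2.3. The complete algorithm

**Theorem 3** (Laird & Gamble, 1991). *Assume the Mappability Condition. With probability at least $1-\delta$, Algorithm 1 divides $X$ into $h$ intervals whose probabilities are all within $\epsilon$ of $1/h$. On $h$ CREW processors, its worst-case parallel time is*

$$\mathcal O(\log^2N+\epsilon^{-2}\log N\log\delta^{-1}),$$

*and its space is $\mathcal O(h(\log N+\log\nu))$, where $\nu=\Theta(\epsilon^{-2}\log\delta^{-1})$.*

*Proof.* By Lemmas 1 and 2, the outputs satisfy (4) with probability at least $1-\delta$. Subtracting consecutive instances of (4) gives

$$|\mathbf P(\hat m(i))-\mathbf P(\hat m(i-1))-1/h|\le\epsilon .$$

Since $\epsilon<1/h$, the outputs are increasing, and (1) holds.

Each processor keeps a constant number of integers of $\mathcal O(\log N+\log\nu)$ bits, and writes only to its own registers. It computes the threshold $\lceil i\nu/h\rceil$ for step 2.4 once, in time $\mathcal O(\log h\,\log(h\nu))$. Each of the $2k$ rounds takes time $\mathcal O(\nu)$ for the batch and $\mathcal O(\log N+\log\nu)$ for the update. The total is $\mathcal O((\nu+\log N)\log N)$, as claimed. □

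Contracting each $R_i$ turns the path on $X$ into a path on $h$ nodes. The map sending $R_i$ to $i$ is therefore a feature map in Laird and Gamble's sense.

## 3. Conclusions

The small-memory theorem reduces to the easy case of a stored sample, and the reduction is exact. The original proof must specify an oracle with a zone of indifference, implement it as a hypothesis test, carry its tolerance through the search, and divide $\delta$ among all the steps of all the processors. None of these is needed here. All the statistical error belongs to one sample, and an unlucky batch in the stored version can only cause a delay.

In one respect we use more than the original proof: the uniform bound (2) replaces Hoeffding's inequality at a single point. This is the standard fact behind the stored-sample method, and it says nothing about memory or searching. In return we obtain the stated running time, without the backtracking, reweighting or selection among candidates used to sharpen noisy binary search. We know of no earlier proof that gives the stated time and space bounds together.

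The method relies on being able to test one point against both ends and the middle of an interval. It does not apply to the coin-tossing model of Karp and Kleinberg, in which each observation answers only one comparison.

## Notes

1. Laird and Gamble's Theorem 3 names "Algorithm 2," which is their fixed-size oracle; we take this to mean the complete procedure built on that oracle. The discrepancy concerns only its running time, not its accuracy or confidence.

## Appendix: Representative samples

We prove (2) using a classical martingale (see Shorack & Wellner, 1986). Let $\Delta(z)$ be the fraction of the $n$ points that are at most $z$, minus $\mathbf P(z)$. The sample is representative if $|\Delta(z)|\le\epsilon/8$ for all $0\le z\le N$.

Let $w\ge0$ be the largest integer with $\mathbf P(w)\le1/2$. For $z=0,1,\dots,w$ in turn, reveal which points equal $z$. A point still unrevealed after stage $z$ exceeds $w$ with probability

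$$\rho_z=\frac{1-\mathbf P(w)}{1-\mathbf P(z)}\ge\frac12 .$$

The conditional expectation of $\Delta(w)$ after stage $z$ is therefore $M_z=\rho_z\Delta(z)$, and so $M_z$ is a martingale.

Hoeffding's (1963) lemma gives $\mathbb E\,e^{\lambda\Delta(w)}\le e^{\lambda^2/(8n)}$ for every real $\lambda$. Apply Doob's maximal inequality to $e^{\lambda M_z}$, with $t=\epsilon/16$ and $\lambda=4nt$:

$$\Pr\Big[\max_{z\le w}\Delta(z)>\frac\epsilon8\Big]\le\Pr\Big[\max_{z\le w}M_z\ge t\Big]\le e^{-\lambda t}\,\mathbb E\,e^{\lambda\Delta(w)}\le e^{-2nt^2}=e^{-n\epsilon^2/128}.$$

The same bound holds for $-\Delta$. For $z>w$, the interval $(z,N]$ has probability below $1/2$ and deviation $-\Delta(z)$, so reversing the order of $X$ gives both bounds for these $z$. Adding the four bounds proves (2). □
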